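\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eo}{\mathbb{E}_{\circ}}
\newcommand{\On}{\mathscr{O}_n}
\newcommand{\Sn}{\mathscr{S}_n}
\newcommand{\K}{\mathscr{K}}
\newcommand{\T}{{\sf T}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\spn}[1]{\|#1\|_{\rm sp}}
\newcommand{\eqdef}{\stackrel{\sf def}{=}}
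\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\begin{frontmatter}
\title{On the maximal diagonality of Gaussian symmetric tensors under orthogonal transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how diagonal a large Gaussian symmetric tensor can be made by an orthogonal change of basis. For every fixed order $d\ge3$, the largest possible sum of squared diagonal entries is $(\gamma_d^2+o(1))n^2$ in probability as the dimension $n$ tends to infinity. The constant $\gamma_d$ is the minimum of an explicit function of one variable, built from complete elliptic integrals. For $d=3$, the diagonal carries a fraction of about $10.5/n$ of the squared norm. We also prove that, in every nearly maximally diagonal form, the absolute values of the diagonal entries divided by $\sqrt n$ are close to $\gamma_d$ in mean square. This takes the place of the semicircle law for matrices.
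\end{abstract}

\begin{keyword}
symmetric tensors; approximate tensor diagonalization; maximally diagonal tensors; random tensors; spin glasses; free entropy
\MSC[2020] 15A69, 60B20, 60G15, 82B44
\end{keyword}
\end{frontmatter}

\section{Introduction}

Symmetric tensors arise as moments and cumulants of random vectors, and a basic way to analyse one is to look for an orthonormal basis in which it is nearly diagonal. This is the principle of Comon's approach to \emph{Independent Component Analysis} \cite{Comon}. For matrices the spectral theorem gives an exact solution, but from order three on the orthogonally decomposable tensors form a thin set \cite{Robeva}. Li, Usevich and Comon \cite{LUC19} therefore proposed to quantify approximate diagonality. They introduced several classes of third order tensors, among them the \emph{maximally diagonal} ones. Every symmetric tensor is orthogonally similar to a maximally diagonal tensor, so this form is the natural substitute for the spectral decomposition.

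Much is known about the convergence of algorithms that look for this form \cite{LUC18,ULC20}, about the role of symmetry \cite{LUC19,MK}, and about related landscapes for exactly decomposable tensors \cite{Jin}. These results do not say what the form looks like. How much of a typical tensor ends up on the diagonal, and how are the diagonal entries distributed? For a Gaussian symmetric matrix, the answers are ``all of it'' and Wigner's semicircle law. We answer both questions for Gaussian tensors of any fixed order $d\ge 3$, in the limit of large dimension.

\textbf{Notation.}
The order $d\ge3$ is fixed. We write $\Sn$ for the space of real symmetric tensors of order $d$ and dimension $n$, $\On$ for the orthogonal group, and $\Sym$ for symmetrization. The Frobenius inner product and norm are $\ip{\cdot,\cdot}$ and $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $\spn{\cdot}$ is the spectral norm of a matrix, operator or tensor. The contraction of $\A$ with $k$ copies of a vector $q$ is $\A\bullet q^k$. Columns of a matrix are denoted by the corresponding lowercase letter, as in $Q=[q_j]_j$. For $Q\in\On$ and $\lambda\in\RR^n$ we put
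\[
\Phi_\lambda(Q)\eqdef\sum_{j=1}^n\lambda_j\,q_j^{\otimes d},\qquad \Phi\eqdef\Phi_{\mathbf 1},\qquad \mathbf 1=(1,\dots,1).
\]
Positive constants $c,C$ do not depend on $n$ and may change from line to line. ``With high probability'' means with probability tending to one as $n\to\infty$.

\textbf{Contribution.}
For $\A\in\Sn$ and $Q\in\On$, let $\W=\A\bullet_1Q^\T\cdots\bullet_dQ^\T$ be the tensor $\A$ written in the basis $Q$. The cost function of the approximate diagonalization problem is
\begin{equation}\label{eq:f}
f(Q)\eqdef\sum_{j=1}^n\W_{j\cdots j}^2=\sum_{j=1}^n(\A\bullet q_j^d)^2 ,
\end{equation}
and $\W$ is maximally diagonal when $Q$ maximizes $f$. Let $\A$ be a \emph{standard Gaussian} tensor, with density proportional to $\exp(-\|\A\|^2/2)$ on $\Sn$. We prove that (i) $n^{-2}\max f$ converges in probability to an explicit constant $\gamma_d^2$, and that (ii) at every near-maximizer the numbers $|\W_{j\cdots j}|/\sqrt n$ are close to $\gamma_d$ in mean square.

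The closest earlier results concern one vector instead of a basis. The spectral norm of $\A$ is the ground state energy of the spherical pure $d$-spin model, which is known exactly \cite{ABC,Subag}; see \cite{DM,HS,KT} for related results. For $d=3$ it is about $1.657\sqrt n$, which gives $\max f\le 2.75\,n^2$, whereas $\gamma_3^2\approx1.755$. For a fixed number of vectors with prescribed inner products there is a Parisi-type formula in even models \cite{Ko}. In \eqref{eq:f} the orthogonality constraints remove half of all degrees of freedom, and we know of no published determination of the constant for any $d\ge 3$.

For the upper bound, we show that $\Phi_\lambda(Q)/\sqrt d$ is a contraction of $Q\Diag(\lambda)$, also for odd $d$, and we apply Mourtada's comparison theorem \cite{Mourtada}. Comparisons of exponential moments were used for ground states by Stojnic \cite{Stojnic}. For the lower bound, we plant a basis whose gradient follows a tilted random matrix ensemble, and we show that this changes the law of the tensor by a relative entropy $o(n^2)$. Here we draw on quiet planting \cite{KZ}, on perturbation by side information \cite{Montanari}, and on the Hamilton--Jacobi approach to tensor inference \cite{Mourrat,CMX}. Our planted model is not of the usual ``signal plus noise'' type, and two further ingredients are needed. The first is an integration by parts identity, similar in spirit to the supersymmetric identities of \cite{CGPM}. The second is an inequality for free entropy. In the language of spin glasses, it says that one step of replica symmetry breaking is enough, and it is the reason why the answer is explicit.

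\textbf{Organization.}
Section~\ref{sec:main} states the main theorem and its consequences. In Section~\ref{sec:matrix}, we study the matrix ensemble which determines $\gamma_d$. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Two longer proofs are deferred to \ref{sec:proofs}.

\section{Maximally diagonal form of a Gaussian tensor}\label{sec:main}
\subsection{Main theorem}

\begin{definition}\label{def:gamma}
For $0<k<1$, let $\mathrm K$ and $\mathrm E$ be the complete elliptic integrals of the first and second kind with modulus $k$, and let $\Delta=(2-k^2)\mathrm K-2\mathrm E$. Put
\[
b=\frac{\pi}{\sqrt{\mathrm K\Delta}},\quad
\alpha=\frac{2(2-k^2)\mathrm K}{\Delta},\quad
\beta=\frac{k^2\mathrm K}{\Delta},\quad
\phi=\frac\alpha3+\frac{\beta^2}{12}+\frac12\log\beta-\frac34,
\]
and define
\begin{equation}\label{eq:gamma}
\gamma_d\eqdef\inf_{0<k<1}\ \frac{\sqrt d}{b}\Big(\phi-\frac{d-1}{2d}\,b^2\Big).
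\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge3$ be fixed and let $\A\in\Sn$ be standard Gaussian. The infimum in \eqref{eq:gamma} is attained, and the following hold as $n\to\infty$.\\
(i) $n^{-2}\max_{Q\in\On}f(Q)\to\gamma_d^2$ in probability.\\
(ii) There is a constant $C_d$ such that, for each $\varepsilon>0$, with high probability every $Q\in\On$ satisfies
\[
\frac1n\sum_{j=1}^n\Big(\frac{|\W_{j\cdots j}|}{\sqrt n}-\gamma_d\Big)^2\le C_d\Big(\gamma_d^2-\frac{f(Q)}{n^2}+\varepsilon\Big).
\]
\end{theorem}

The proof is completed in Section~\ref{sec:end}. The squared distance from $\A$ to the set $\mathscr O(\mathscr D_n)$ of orthogonally decomposable tensors is $\|\A\|^2-\max f$, and $\|\A\|^2\sim n^d/d!$. Hence we obtain the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main},
\[
n^{d-2}\Big(1-\frac{\operatorname{dist}(\A,\mathscr O(\mathscr D_n))^2}{\|\A\|^2}\Big)\to d!\,\gamma_d^2\quad\text{in probability.}
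\]
\end{corollary}

\begin{remark}
(i) Numerical evaluation of \eqref{eq:gamma} gives $\gamma_3\approx1.325$ and $\gamma_4\approx1.406$. The fraction of the squared norm on the diagonal is thus about $10.5/n$ and $47.4/n^2$, respectively. These values are not used in the proofs.\\
(ii) For $N$ independent standard Gaussian vectors in $\RR^n$, the sample cumulant tensor of order $d$, multiplied by $\sqrt{N/d!}$, converges in law to a standard Gaussian tensor. So $d!\,\gamma_d^2n^2/N$ is the maximum of Comon's contrast on data without any non-Gaussian source, when first $N\to\infty$ and then $n\to\infty$.
\end{remark}

\subsection{Scaling and concentration}
A random matrix or symmetric tensor is called a \emph{$t$-noise} if its coordinates in an orthonormal basis are independent $N(0,t/n)$ variables. A standard Gaussian tensor is $\sqrt n$ times a $1$-noise. We often use the following fact \cite{Ledoux}.

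\begin{itemize}
\item[(C)] If a random vector has density $e^{-w}$ on a convex set, with $\nabla^2w\succeq cnI$, then each $1$-Lipschitz function of it is sub-Gaussian around its mean, with variance parameter $1/(cn)$.
\end{itemize}
By (C) and a net argument, the spectral norm of a $1$-noise is at most $C$ with probability $1-O(e^{-n})$, and each of its moments is bounded.

\section{A tilted matrix ensemble}\label{sec:matrix}
\subsection{The equilibrium measure}
In this subsection, we identify $\phi$ with an exponential moment of the nuclear norm. For a probability density $\varrho$ with compact support in $\RR$, let
\[
H(\varrho)=2\iint\log|x-y|\,d\varrho\,d\varrho+\frac12,\quad
J(\varrho)=\frac{4\pi^2}{3}\int\varrho^3,\quad
\K(\varrho)=\frac12\Big(\int x^2d\varrho-1-H(\varrho)\Big).
\]
Up to normalization, these are the free entropy, the free Fisher information and the relative free entropy. We recall from \cite{Voi1,Voi5} that $J(\varrho)=\int\xi^2d\varrho$, where $\xi(x)=2\,\mathrm{p.v.}\!\int(x-y)^{-1}d\varrho(y)$ is the \emph{conjugate variable}, and that
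\begin{equation}\label{eq:voi}
\operatorname{Var}(\varrho)\,J(\varrho)\ge1,\qquad H(\varrho)\ge-\log J(\varrho).
\end{equation}

Let $b>0$ and let $G$ be an $(n+1)\times n$ $1$-noise. If the law of $G$ is tilted by $\exp(bn\|G\|_*)$, then $P=(G^\T G)^{1/2}$ has density proportional to
\begin{equation}\label{eq:P}
\prod_{k\le l}(p_k+p_l)\,\exp\Big(-\frac n2\|P\|^2+bn\tr P\Big),
\end{equation}
where $p_k$ are its eigenvalues. The product is the determinant of $Y\mapsto PY+YP$ on symmetric matrices, so it is log-concave and (C) applies. The numbers $p_k^2$ form a log-gas with the strictly convex potential $V(v)=v/2-b\sqrt v$. By the standard theory (\cite[Ch.~5]{HP}, \cite[Thm~1.1 and Prop.~2.1]{BG}), the empirical law of the $p_k$ converges to a measure $\mu$ supported on an interval $[p_-,p_+]$, and the extreme eigenvalues converge to $p_\pm$ in probability. The symmetrization $\rho$ of $\mu$ is the unique maximizer in
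\begin{equation}\label{eq:var}
\lim_{n\to\infty}\frac1{n^2}\log\E\, e^{bn\|G\|_*}=\max_{\varrho\ \rm even}\Big\{b\int|x|\,d\varrho-\K(\varrho)\Big\}.
\end{equation}
We write $m_j=\int x^jd\mu$, $\delta=m_1-b$ and $\kappa=\delta/b$.

\begin{lemma}\label{lem:eq}
Every $b>0$ corresponds to some $k$ in Definition~\ref{def:gamma}. For this $k$ we have $p_\pm^2=\alpha\pm2\beta>0$, and \eqref{eq:var} equals $\phi$. Moreover,
\begin{equation}\label{eq:ids}
\iint\frac{d\mu\,d\mu}{x+y}=\delta,\qquad 2\iint\frac{d\mu\,d\mu}{(x+y)^2}=\kappa,\qquad m_2=1+bm_1,\qquad m_{-1}=\frac1b .
\end{equation}
\end{lemma}
\begin{proof}
We have $\Delta>0$, $b\to\infty$ as $k\to0$, and $b\to0$ as $k\to1$. Let $\av$ be the average over $v=\alpha+2\beta\cos\vartheta$, with $\vartheta$ uniform on $[0,\pi]$. The definitions of $\mathrm K$ and $\mathrm E$ give
\[
b\av(v^{-1/2})=1,\qquad b\av(v^{1/2})=\alpha-2 .
\]
Thus $\av(V')=0$ and $\av(vV')=1$. These equations determine the endpoints of the support for a convex potential \cite[Ch.~IV]{ST}, so $p_\pm^2=\alpha\pm2\beta$. On the support, $V(v)-\int\log|v-y^2|\,d\mu(y)$ is a constant $c_0$. Differentiation gives
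\begin{equation}\label{eq:EL}
x-b=\mathrm{p.v.}\!\int\Big(\frac1{x-y}+\frac1{x+y}\Big)d\mu(y),\qquad p_-<x<p_+ .
\end{equation}
Integrate \eqref{eq:EL} against $1$, $x$ and $1/x$ with respect to $\mu$, and symmetrize. This gives the first, third and fourth identities in \eqref{eq:ids}. Next, let $g_j(x)=\int(x+y)^{-j}d\mu(y)$. Since
\[
\frac12\iint\frac{g_2(x)-g_2(y)}{x-y}\,d\mu\,d\mu=-\int g_1g_2\,d\mu ,
\]
integration against $g_2$ gives $\delta/2-b\int g_2\,d\mu=0$, which is the second identity.

It remains to compute \eqref{eq:var}. For $v'\in[p_-^2,p_+^2]$ we have $\av\log|v-v'|=\log\beta$ and $\av((v-\alpha)\log|v-v'|)=\alpha-v'$. An integration by parts in $\vartheta$ gives $3b\av((v-\alpha)\sqrt v)=4\beta^2-2\alpha$. Averaging the equation for $c_0$ against $1$ and against $v-\alpha$, we get
\[
c_0=2-\alpha/2-\log\beta,\qquad m_2=(\alpha+\beta^2)/3 .
\]
Finally, $\int V(x^2)\,d\mu=1-m_2/2$, so \eqref{eq:var} equals $\frac34-\frac12(c_0+1-m_2/2)=\phi$.
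\end{proof}

\subsection{Choice of the tilt}
We now regard $\phi$ as a function of $b$. By \eqref{eq:var}, $\phi'=m_1$ and $\K(\rho)=bm_1-\phi$.

\begin{lemma}\label{lem:b}
There exists $b>0$ such that $\K(\rho)=\frac{d-1}{2d}b^2$, $\ b^2\kappa\le\frac12$, and
\[
\kappa\le0.302\quad\text{if }d=3,\qquad \kappa\le\frac1{2(d-1)}\quad\text{if }d\ge4 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:EL}, the conjugate variable of $\rho$ is $x-b\sgn x$. Thus $J(\rho)=1-b\delta$, while $\operatorname{Var}(\mu)=1-m_1\delta$. As $J(\mu)=4J(\rho)$, the product of these two numbers is at least $1/4$ by \eqref{eq:voi}. Their sum is therefore at least $1$, which means that $m_1\le\sqrt{1+b^2}$. For every $b$ we get
\[
\kappa\le\sqrt{1+b^{-2}}-1\le 1/(2b^2).
\]
So it suffices to solve the equation with $b\ge1.2$ if $d=3$, and with $b^2\ge d-1$ if $d\ge4$.

The expansions of $\mathrm K$ and $\mathrm E$ at $k=0$ give $\beta^2\sim2b^2$, $\alpha=b^2+3+o(1)$ and $p_\pm\sim b$ as $b\to\infty$. Then $m_2=b^2+\frac32+o(1)$ by \eqref{eq:ids}, and
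\[
\phi=\tfrac14(m_2+\alpha-3)+\tfrac12\log\beta=\tfrac12b^2+\tfrac14\log(2b^2)+\tfrac38+o(1).
\]
The function $\phi-\frac12(b\sqrt{1+b^2}+\arsinh b)$ has derivative $m_1-\sqrt{1+b^2}\le0$ and tends to $\frac18-\frac14\log2>-0.05$. Hence
\[
2\K(\rho)\le b\sqrt{1+b^2}-\arsinh b+0.1 .
\]
At $b=1.2$ the right side is less than $0.959<\frac23b^2$. Its difference with $b^4/(1+b^2)$ is negative at $b=\sqrt3$, and has derivative
\[
2b\big[(1+b^2)^{-2}-(1+b^2+b\sqrt{1+b^2})^{-1}\big]<0\qquad (b\ge1).
\]
Thus $2\K(\rho)<\frac{d-1}db^2$ at $b^2=d-1$ when $d\ge4$. Since $2\K(\rho)\sim b^2$ as $b\to\infty$, the intermediate value theorem applies.
\end{proof}

For this value of $b$ we put
\begin{equation}\label{eq:gam}
\gamma\eqdef\frac{\sqrt d}{b}\Big(\phi-\frac{d-1}{2d}b^2\Big)=\frac{b+d\delta}{\sqrt d},\qquad
\Lambda(\tau)\eqdef\frac{d-1}{2d}\,b^2\,\tau^{d/(d-1)} .
\end{equation}
Clearly $\gamma\ge\gamma_d$, and we shall see that equality holds. Let $\rho_\tau$ be the law of $\sqrt\tau\,\mathsf x+\sqrt{1-\tau}\,\mathsf z$, where $\mathsf x$ has law $\rho$ and $\mathsf z$ is a standard semicircular variable free from $\mathsf x$.

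\begin{proposition}\label{prop:entropy}
Let $b$ be as in Lemma~\ref{lem:b}. Then $\K(\rho_\tau)\le\Lambda(\tau)$ for all $\tau\in[0,1]$.
\end{proposition}
The proof is given in \ref{sec:proofs}.

\section{Upper bound}\label{sec:upper}
\subsection{A contraction property}
\begin{lemma}\label{lem:contr}
For all $Q,Q'\in\On$ and $\lambda\in\RR^n$,
\[
\|\Phi_\lambda(Q)-\Phi_\lambda(Q')\|^2\le d\,\|(Q-Q')\Diag(\lambda)\|^2 .
\]
\end{lemma}
\begin{proof}
We may take $Q=I$ and $Q'=R$. The claim is that
\[
D\eqdef\sum_{i\ne j}\lambda_i\lambda_jR_{ij}^d+\sum_j\lambda_j^2\,(R_{jj}^d-dR_{jj}+d-1)\ge0 .
\]
Let $d\ge4$. The first sum is at least
\[
-\tfrac12\sum_{i\neq j}(\lambda_i^2+\lambda_j^2)R_{ij}^4\ge-\sum_j\lambda_j^2(1-R_{jj}^2)^2 .
\]
On $[-1,1]$ we have $x^d-dx+d-1\ge x^4-4x+3\ge(1-x^2)^2$, so $D\ge0$.

Let $d=3$ and $Y=R-I$, so that $\ip{y_i,y_j}=-Y_{ij}-Y_{ji}$. Put
\[
D_1=\sum_j\lambda_j^2Y_{jj}^2,\qquad D_2=\sum_{i,j}\lambda_i\lambda_jY_{ij}^3,\qquad D_3=\sum_{i,j}\lambda_i\lambda_jY_{ij}^2Y_{ji}.
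\]
Then $D=3D_1+D_2$. The tensors $\mathcal T=\sum_j\lambda_j\Sym(e_j\otimes y_j\otimes y_j)$ and $\mathcal U=\sum_j\lambda_jy_j^{\otimes3}$ satisfy
\[
\|\mathcal T\|^2=\tfrac43(D_1-D_3),\qquad \ip{\mathcal T,\mathcal U}=D_2+3D_3,\qquad \|\mathcal U\|^2=-2(D_2+3D_3).
\]
Therefore $4D=\|3\mathcal T+\mathcal U\|^2\ge0$.
\end{proof}

\subsection{Equal weights are optimal}
In this subsection, $b>0$ is arbitrary. For $S=\Diag(s)$ and an $(n+1)\times n$ $1$-noise $G$, let $L(s)=\log\E\exp(bn\|GS^{1/2}\|_*)$.

\begin{lemma}\label{lem:weights}
Given $b$ and $C_0$, there are $c,C>0$ such that
\[
L(s)\le L(\mathbf 1)-cn\|s-\mathbf 1\|^2+Cn
\]
whenever $0<s_j\le C_0$ for all $j$ and $\sum_js_j=n$.
\end{lemma}
\begin{proof}
Let $Y=GS^{1/2}$, and take expectations under the law tilted by $\exp(bn\|Y\|_*)$. Then $P=(Y^\T Y)^{1/2}$ has the density \eqref{eq:P} with $\|P\|^2$ replaced by $\tr(S^{-1}P^2)$. Put $r_j=\E P_{jj}/s_j$, so that $\partial L/\partial s_j=bnr_j/2$.

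\textbf{Step 1.} Integration by parts in $y_j$ gives $n\E\|y_j\|^2/s_j=n+1+bn\E P_{jj}$. Since $\|y_j\|\ge P_{jj}$, we get $\E P_{jj}\le C$. The matrix $\E P$ is diagonal by sign symmetry. By (C) and a net argument, there is $C_1$ such that $\E[\spn P\,;\,\spn P>C_1]\le Ce^{-n}$.

\textbf{Step 2.} The density of $P$ vanishes on the boundary of the positive cone. Integration by parts in $P_{jj}$ gives
\[
r_j=b+\E\,g(P)_{jj}\ge b,\qquad g(x)=\frac1n\sum_l\frac1{x+p_l}+\frac1{2nx}.
\]
Let $a=\frac1n\sum_js_j^{-1}\ge1$ and $B=S^{-1}-aI$, so that $\tr B=0$. Given the eigenvalues of $P$, its eigenvectors $u_k$ have density proportional to $\exp(-\frac n2\sum_kp_k^2\ip{u_k,Bu_k})$. Exchanging two eigenvectors shows that the conditional means of $\ip{u_k,Bu_k}$ are ordered oppositely to the $p_k$. They sum to zero. By Chebyshev's sum inequality, $\tr(B\tilde g(P))$ has nonnegative conditional mean for every nonincreasing function $\tilde g$.

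We apply this to $g$, and also to $g(x)+c_1x$ on the event $\spn P\le C_1$, where $c_1=1/(4C_1^2)$. For $D\eqdef\frac1n\sum_jB_{jj}r_j=\frac1n\E\tr(Bg(P))$ we obtain $D\ge0$ and
\[
D\ge-\frac{c_1}n\sum_jB_{jj}s_jr_j-Cae^{-n}.
\]
Now $-aB_{jj}s_j=B_{jj}^2s_j-B_{jj}$ and $\frac1n\sum_jB_{jj}^2s_j=a(a-1)$. Hence $D\ge c_1(b(a-1)-D)-Cae^{-n}$. For large $n$, it follows that $D\ge c(a-1)$ whenever $a-1\ge1/n$.

\textbf{Step 3.} Follow the flow $\dot s_j=B_{jj}$. It preserves $\sum_js_j$, does not increase $\max s_j$, and does not decrease $\min s_j$. Along it,
\[
\dot L=\frac{bn^2}2D,\qquad \big(\|s-\mathbf 1\|^2\big)^{\textstyle\cdot}=-2n(a-1),\qquad n(a-1)=\sum_j\frac{(s_j-1)^2}{s_j}\ge\frac{\|s-\mathbf 1\|^2}{C_0}.
\]
So $s$ tends to $\mathbf 1$ and $L$ is nondecreasing. Moreover, $L+cn\|s-\mathbf 1\|^2$ is nondecreasing as long as $\|s-\mathbf 1\|^2\ge C_0$. This proves the lemma.
\end{proof}

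\begin{proposition}\label{prop:upper}
Let $\A$ be a $1$-noise. Given $b$ and $C_0$, there is $c>0$ such that, for each $\varepsilon>0$, with high probability
\[
\frac1n\ip{\A,\Phi_\lambda(Q)}\le\frac{\sqrt d}b\Big(\phi-\frac{d-1}{2d}b^2\Big)-\frac cn\sum_j(\lambda_j^2-1)^2+\varepsilon
\]
for all $Q\in\On$ and all $\lambda$ with $\|\lambda\|^2=n$ and $\max_j\lambda_j^2\le C_0$.
\end{proposition}
\begin{proof}
For a compact set $\mathscr C$ in a Euclidean space and a standard Gaussian vector $g$, consider $\E\exp\max_{x\in\mathscr C}(\ip{g,x}-\|x\|^2/2)$. By \cite[Thm~4.1]{Mourtada}, this quantity does not increase when $\mathscr C$ is replaced by its image under a $1$-Lipschitz map. By Lemma~\ref{lem:contr}, this applies to the map $b\sqrt n\,Q\Diag(\lambda)\mapsto b\sqrt{n/d}\,\Phi_\lambda(Q)$. Adding a row to a matrix does not decrease its nuclear norm, so
\[
\log\E\exp\Big(\frac{bn}{\sqrt d}\max_Q\ip{\A,\Phi_\lambda(Q)}\Big)\le L(\lambda_1^2,\dots,\lambda_n^2)-\frac{d-1}{2d}b^2n^2 .
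\]
We have $L(\mathbf 1)=(\phi+o(1))n^2$ by Lemma~\ref{lem:eq}. By Lemma~\ref{lem:weights} and Markov's inequality, the claim with $\varepsilon/2$ fails for a given $\lambda$ without zero entries with probability at most $e^{-c\varepsilon n^2}$. Take a union bound over a $1$-net of such vectors, of size $e^{O(n\log n)}$. When $\spn\A\le C$, both sides of the claim are $C/\sqrt n$-Lipschitz in $\lambda$, and the result follows.
\end{proof}

\section{Lower bound}\label{sec:lower}
\subsection{A planted model}
In this subsection, we construct a tensor which has a good basis by design. From now on $b$ is as in Lemma~\ref{lem:b}, and $\theta\eqdef\gamma-m_1$. By \eqref{eq:gam},
\begin{equation}\label{eq:theta}
\theta+\frac{(d-1)b}{\sqrt d}=(\sqrt d-1)m_1,\qquad \theta+(\sqrt d-1)\gamma=(d-1)\delta .
\end{equation}
Let $P$ have the law \eqref{eq:P} conditioned on its spectrum lying in $[p_-/2,2p_+]$. This is a convex condition which holds with high probability. Let $Q$ be an independent Haar matrix in $\On$, and put $X=QP$. The law $\nu$ of $X$ has density proportional to $|\det X|\exp(-\frac n2\|X\|^2+bn\|X\|_*)$ on its support. We regard $Q$ and $P$ as functions of $X$. By (C) and orthogonal invariance,
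\begin{equation}\label{eq:entries}
\max_{i,j}|(P-m_1I)_{ij}|\to0\quad\text{in probability.}
\end{equation}

Define a linear map $\iota_Q:\RR^{n\times n}\to\Sn$ by
\[
\iota_QY=\sum_j\Big(\sqrt d\,\Sym(q_j^{\otimes(d-1)}\otimes y_j)-(\sqrt d-1)\ip{y_j,q_j}\,q_j^{\otimes d}\Big).
\]
Since $d\ge3$, it is an isometry, and $\iota_QQ=\Phi(Q)$. With $a_j=\A\bullet q_j^d$, its adjoint is
\[
\iota_Q^*\A=\big[\sqrt d\,\A\bullet q_j^{d-1}-(\sqrt d-1)a_jq_j\big]_j .
\]

Let $t,h\ge0$ with $h'\eqdef1-t-h>0$, and let $\eta\in[0,1]$. Constants below are uniform when $h'$ is bounded away from zero. Take a tensor $t$-noise $\A^0$, and $n\times n$ matrices $G^0,G^1,Z$ which are $h$-, $h'$- and $1$-noises, all independent of each other and of $X$. With $\Xi=X-\iota_Q^*\A^0-G^0-G^1$, the \emph{observations} are
\begin{equation}\label{eq:model}
\A=\A^0+t\,\iota_Q(\Xi+\theta Q),\qquad G=G^0+h\,\Xi,\qquad Y=\eta Q+\sqrt\eta\,Z .
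\end{equation}
In other words, we condition the noises on $\iota_Q^*\A^0+G^0+G^1=X$, and then add $t\theta\Phi(Q)$ to the tensor. Put
\[
U\eqdef(X-\iota_Q^*\A+t\theta Q-G)/h',\qquad V\eqdef U-bQ .
\]
Then $U-X$ is a $(1/h'-1)$-noise independent of $X$. Since $\spn{\iota_QY}\le C\spn Y$, the norms $\spn\A$ and $\spn U$ are at most $C$ with high probability and have bounded moments. By \eqref{eq:entries},
\begin{equation}\label{eq:diag}
\E(\ip{u_j,q_j}-m_1)^4\to0,\qquad \E(a_j-t\gamma)^4\to0,\qquad\text{uniformly in }j .
\end{equation}

Given $X$, the density of $(\A,G,Y)$ with respect to independent $t$-, $h$- and $\eta$-noises is
\[
\ell=(h')^{-n^2/2}\exp n\Big(\frac{\|X\|^2-h'\|U\|^2}2+\theta\ip{\A,\Phi(Q)}+\ip{Y,Q}-\frac n2(t\theta^2+\eta)\Big).
\]
Let $\bar\ell=\int\ell\,d\nu(X)$, and let $F_n(t,h,\eta)=n^{-2}\E\log\bar\ell$ be the normalized relative entropy of the observations. We write $\Eo$ for conditional expectation given $(\A,G,Y)$.

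If the three reference noises are run as independent Brownian motions, then $\bar\ell$ and its gradients in $\A,G,Y$ are martingales in each of $t,h,\eta$. It\^o's formula for $\bar\ell\log\bar\ell$ gives
\begin{equation}\label{eq:dF}
\partial_tF_n=\frac{\E\|\Eo\,\iota_Q(U+\theta Q)\|^2}{2n},\qquad
\partial_hF_n=\frac{\E\|\Eo U\|^2}{2n},\qquad
\partial_\eta F_n=\frac{\E\|\Eo Q\|^2}{2n}.
\end{equation}
These derivatives are bounded by $C$. They are nondecreasing in each variable, because $(x,y)\mapsto\|x\|^2/y$ is convex. Also $F_n(0,0,0)=0$. Hence every subsequence has a further subsequence along which $F_n$ converges locally uniformly to a function $F$, convex in $h$ and in $\eta$. We fix such a subsequence. Our aim is to show that $F(t,0,0)=0$.

\begin{lemma}\label{lem:init}
For $0\le h<1$ we have $F(0,h,0)\le\K(\rho_h)$.
\end{lemma}
\begin{proof}
Let $t=\eta=0$ and $h>0$. Then $G/\sqrt h$ has the law of $\sqrt h\,X+\sqrt{1-h}\,Z$. Its symmetrized singular value distribution converges to $\rho_h$ \cite{Benaych}. Let $\mathscr N$ be the set of $G$ for which this distribution is within quadratic Wasserstein distance $\varepsilon$ of $\rho_h$. Then $G\in\mathscr N$ with high probability.

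The function $\log\bar\ell$ depends only on the singular values of $G$, and it is $Cn^{3/2}$-Lipschitz on $\{\|G\|\le C\sqrt n\}$. So its oscillation on $\mathscr N$ is at most $C\varepsilon n^2$. By the large deviation lower bound for singular values \cite[Ch.~5]{HP}, applied on a bounded interval, an $h$-noise lies in $\mathscr N$ with probability at least $\exp(-n^2\K(\rho_h)-o(n^2))$. As $\bar\ell$ is a probability density, we get $n^{-2}\log\bar\ell\le\K(\rho_h)+C\varepsilon+o(1)$ on $\mathscr N$. Outside $\mathscr N$ we use $\log\bar\ell\le Cn^2$.
\end{proof}

\subsection{An integration by parts identity}
In this subsection, we show that $\Eo U$ is close to $b\,\Eo Q$. Put $\sigma^2=(d-1)t$, so that $\sigma^2\kappa\le0.604$ by Lemma~\ref{lem:b}. On the space of skew-symmetric matrices, define the symmetric operators $\sP$, $\sB(\cdot)$ and $\sH$ by
\begin{gather*}
\sP\Omega=\tfrac12(P\Omega+\Omega P),\qquad
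\ip{\Omega,\sB(\W)\Omega}=\sqrt d\,(d-1)\sum_{i,j,k}\W_{j\cdots jik}\,\Omega_{ij}\Omega_{kj},\\
\sH=\sP+\sigma^2\delta I-\sB(\W),
\end{gather*}
where $\W$ is $\A$ written in the basis $Q$. For fixed $\A$, the operators $\sP$ and $\sH$ are functions of $X$.

\begin{lemma}\label{lem:hess}
There is $\varepsilon_0>0$, depending only on $d$, such that $\sH\succeq2\varepsilon_0I$ with high probability. Moreover, $n^{-3/2}\|\nabla_X\log\det(\sH\sP^{-1})\|\to0$ in probability.
\end{lemma}
The proof is given in \ref{sec:proofs}.

\begin{proposition}\label{prop:ward}
We have $\E\|\Eo V\|^2\le C\eta n+o(n)$.
\end{proposition}
\begin{proof}
Fix the observations. A variation $\dot X$ produces $\dot Q=Q\Omega$, where $\sP\Omega$ is the skew-symmetric part of $Q^\T\dot X$. In particular, $\|\dot Q\|+\|\dot P\|\le C\|\dot X\|$. Let $\sJ$ be the differential of the map
\[
\Theta(X)=X+\sigma^2\delta\,Q-\sqrt d\,[\A\bullet q_j^{d-1}]_j .
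\]
With respect to the symmetric and skew-symmetric parts of $Q^\T\dot X$, it is block triangular, with diagonal blocks $I$ and $\sH\sP^{-1}$. By \eqref{eq:theta} and a direct computation,
\begin{gather*}
h'U=\Theta(X)-G+(\sqrt d-1)[(a_j-t\gamma)q_j]_j,\\
\ip{Q,\sJ\dot X}=\ip{Q,\dot X}-\frac{d-1}{\sqrt d}\sum_j\dot a_j .
\end{gather*}
Up to an additive constant, the conditional density $\pi$ of $X$ satisfies
\[
\frac1n\log\pi=b\|X\|_*-\frac{h'}2\|U\|^2+\theta\sum_ja_j+\ip{Y,Q}+\frac1n\log|\det X| .
\]
Differentiating and using \eqref{eq:theta} again, we find $\frac1n\nabla\log\pi=-\sJ^*V+N$, where
\begin{align*}
\ip{N,\dot X}={}&-(\sqrt d-1)\sum_j\big[(\ip{u_j,q_j}-m_1)\,\dot a_j+(a_j-t\gamma)\ip{u_j,\dot q_j}\big]\\
&+\sqrt\eta\,\ip{Z,\dot Q}+\tfrac1n\tr(X^{-1}\dot X).
\end{align*}

Let $\chi\in[0,1]$ be the product of the indicator of $\{\spn\A\le C\}$, a Lipschitz cutoff of $\lambda_{\min}(\sH)$ which vanishes below $\varepsilon_0$, and Lipschitz cutoffs of the extreme singular values of $X$ which vanish near $p_-/2$ and $2p_+$. By Lemma~\ref{lem:hess}, we can choose it equal to $1$ with high probability. We have $\|\nabla_X\chi\|\le C$, and \eqref{eq:diag} gives $\E\|\chi N\|^2\le C\eta n+o(n)$. On the support of $\chi$ we have $\spn{\sJ^{-1}}\le C$. There we also have $\|\dot\sP\|+\|\dot\sH\|\le C\sqrt n\|\dot X\|$ (see \eqref{eq:rot} below), and hence $\|\nabla\log\det\sJ\|\le Cn^{3/2}$.

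By Piola's identity, the vector field $(\det\sJ)\,\sJ^{-1}M$ is divergence free for every constant matrix $M$. Integrating $\operatorname{div}(\pi\chi\,\sJ^{-1}M)$ over $X$, we obtain
\[
\Eo[\chi V]=\Eo\Big[(\sJ^{*})^{-1}\Big(\chi N+\frac1n\nabla\chi-\frac\chi n\nabla\log\det\sJ\Big)\Big].
\]
By Lemma~\ref{lem:hess} and bounded convergence, the right side has mean squared norm at most $C\eta n+o(n)$. Finally, $\E\|(1-\chi)V\|^2=o(n)$.
\end{proof}

\subsection{Overlap of two samples}
Let $X'=Q'P'$ be an independent copy of $X$ given the observations, and let $R=Q^\T Q'$. In this subsection, we show that the large entries of $R$ are essentially those of a scalar matrix.

\begin{lemma}\label{lem:overlap}
Suppose that $0<\eta<1$ and that $q\eqdef2\partial_\eta F(t,h,\eta)$ exists. Then
\[
\E\sum_j|R_{jj}-q|+\E\sum_{i\ne j}|R_{ij}|^3=o(n).
\]
\end{lemma}
\begin{proof}
The matrix $(R_{ij}^2)$ is doubly stochastic. By Birkhoff's theorem, it is enough to prove that
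\begin{equation}\label{eq:perm}
\E\max_S\ip{S,R-qI}=o(n),
\end{equation}
where $S$ ranges over the $2^nn!$ signed permutation matrices. Put $M=\Eo Q$, $q_n=2\partial_\eta F_n(t,h,\eta)$ and $q_n^+=2\partial_\eta F_n(t,h,\eta+\varepsilon)$. By convexity, $q_n\to q$, and $\limsup_n(q_n^+-q_n)\to0$ as $\varepsilon\to0$.

\textbf{Step 1.} For $0\preceq B\preceq I$, consider the extra observation $Y_B=\sqrt\varepsilon\,QB^{1/2}+Z'$, with a fresh $1$-noise $Z'$. Let $\Gamma_B$ be the logarithm of its conditional density given $(\A,G,Y)$, with respect to a $1$-noise, evaluated at $Y_B$. The relative entropy of a law with respect to a $1$-noise is at least $n/2$ times the squared norm of its mean. Thus
\begin{equation}\label{eq:Glow}
\Eo\Gamma_B\ge\frac{n\varepsilon}2\ip{B,M^\T M}.
\end{equation}
As in \eqref{eq:dF}, the derivative of $\E\Gamma_B$ in $\varepsilon$ is $n/2$ times the mean squared norm of the conditional mean of $QB^{1/2}$ given all observations. The observation $Y_B$, also with a smaller $\varepsilon$, can be simulated from $Y_I$, and observing $Y_I$ amounts to replacing $\eta$ by $\eta+\varepsilon$. Let $M_+$ be the corresponding conditional mean of $Q$. Then
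\begin{equation}\label{eq:Gup}
\E\Gamma_B\le\frac{n\varepsilon}2\ip{B,\E M_+^\T M_+}=\frac{n\varepsilon}2\big(q_n^+\tr B+O(1)\big).
\end{equation}
The equality holds because $\E M_+^\T M_+$ lies between $0$ and $I$ and commutes with all permutation matrices.

\textbf{Step 2.} We show that $\Gamma_B$ concentrates. By orthogonal invariance we may take $Q=I$. Then $(\A,G,Y,Y_B)$ is an affine $C$-Lipschitz function of $P$ and the noises. Consider the convex set where $\spn\A\le C$ and $\|G\|\le C\sqrt n$, which has high probability. On it, the gradient of $\log\ell$ in the observations is at most $Cn^{3/2}$, uniformly over the support of $\nu$. So $\Gamma_B$ is $Cn^{3/2}$-Lipschitz there. Everywhere we have $|\Gamma_B|\le Cn^{3/2}(\sqrt n+\|Z'\|)$. Apply (C) to Lipschitz extensions which obey the same bound. For any family of $e^{O(n\log n)}$ matrices $B$, we get
\[
\E\max_B|\Gamma_B-\E\Gamma_B|=o(n^2).
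\]
Take $B=\frac12I+\frac14(S+S^\T)$. With \eqref{eq:Glow}, \eqref{eq:Gup} and $\E\|M\|^2=nq_n$, this yields
\begin{equation}\label{eq:MM}
\E\max_S\ip{S,M^\T M-q_n^+I}\le n(q_n^+-q_n)+o(n).
\end{equation}

\textbf{Step 3.} Let $S$ now be a maximizer in \eqref{eq:perm}, and let $\widetilde M=\E[Q\mid\A,G,Y,Q',S]$. Conditioning on $Q'$ does not change the conditional law of $Y_I$. Conditioning further on $S$ raises its mean relative entropy by a mutual information, which is at most $\log(2^nn!)$. Thus $\frac{n\varepsilon}2\E\|\widetilde M\|^2\le\E\Gamma_I+o(n^2)$, and by \eqref{eq:Gup},
\[
\E\|\widetilde M-M\|^2\le n(q_n^+-q_n)+o(n).
\]
We have $\ip{S,R-M^\T M}=\ip{Q-M,Q'S^\T}+\ip{MS,Q'-M}$. The first term has mean $\E\ip{\widetilde M-M,Q'S^\T}\le n(q_n^+-q_n)^{1/2}+o(n)$. The second is bounded in the same way, with $Q$ and $Q'$ exchanged. Adding \eqref{eq:MM} and letting $\varepsilon\to0$ proves \eqref{eq:perm}.
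\end{proof}

Define $\Lambda^*(p)=\max_{0\le v\le1}(pv-\Lambda(v))$. This function is nondecreasing and $1$-Lipschitz, and $\Lambda^*(b^2q/2)=b^2q^d/(2d)$ for $q\in[0,1]$.

\begin{corollary}\label{cor:HJ}
If $0<\eta<1$ and $h>0$, and if $\partial_hF$ and $\partial_\eta F$ exist at $(t,h,\eta)$, then at this point
\[
\limsup_n\partial_tF_n\le\Lambda^*(\partial_hF)+C\sqrt\eta .
\]
\end{corollary}
\begin{proof}
Let $\mathcal V=\sum_jq_j^{\otimes(d-1)}\otimes v_j$. By \eqref{eq:theta} and \eqref{eq:diag},
\[
\E\Big\|\iota_Q(U+\theta Q)-\frac b{\sqrt d}\Phi(Q)-\sqrt d\,\Sym\mathcal V\Big\|^2=o(n).
\]
Lemma~\ref{lem:overlap} gives $\E\|\Eo\Phi(Q)\|^2=\E\sum_{i,j}R_{ij}^d=nq^d+o(n)$. It also shows that the matrix $(R_{ij}^{d-1})-q^{d-1}I$ has mean squared norm $o(n)$. Let $V'$ correspond to $X'$. Since $\E\|V^\T V'\|^2\le Cn$, Proposition~\ref{prop:ward} gives
\[
\E\|\Eo\mathcal V\|^2=\E\sum_{i,j}R_{ij}^{d-1}\ip{v_i,v_j'}=q^{d-1}\E\|\Eo V\|^2+o(n)\le C\eta n+o(n).
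\]
By \eqref{eq:dF}, $\limsup_n\partial_tF_n\le b^2q^d/(2d)+C\sqrt\eta$. Finally, $\partial_hF_n\to\partial_hF$ by convexity, so Proposition~\ref{prop:ward} and \eqref{eq:dF} give $|\partial_hF-b^2q/2|\le C\sqrt\eta$.
\end{proof}

\subsection{Proof of the main theorem}\label{sec:end}

\begin{proposition}\label{prop:lower}
Let $\A$ be a $1$-noise. For each $\varepsilon>0$, with high probability $\max_Q\ip{\A,\Phi(Q)}\ge(\gamma-\varepsilon)n$.
\end{proposition}
\begin{proof}
Fix $0<T<1$, and work in the region $t+h\le(1+T)/2$. By convexity and Fubini's theorem, for almost every $\eta$ Corollary~\ref{cor:HJ} applies at almost every $(t,h)$. Fix such an $\eta$ and omit it from the notation. By Fatou's lemma, for almost every $h$,
\begin{equation}\label{eq:int}
F(t_2,h)-F(t_1,h)\le\int_{t_1}^{t_2}\big(\Lambda^*(\partial_hF)+C\sqrt\eta\big)\,dt\qquad(t_1<t_2).
\end{equation}
Consider the continuous function
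\[
\Psi(t)=\max_{0\le v\le1}\big\{F(t,(T-t)v)-(T-t)\Lambda(v)\big\},\qquad 0\le t\le T .
\]
Fix $t>0$ and let $h=(T-t)v_0$, where $v_0$ is a maximizer. Let $p$ be the right derivative of $F(t,\cdot)$ at $h$, and choose $v\in[0,1]$ with $\Lambda^*(p)=pv-\Lambda(v)$. The right derivative in $h$ is an infimum of continuous difference quotients, so $\partial_hF\le p+o(1)$ near $(t,h)$. By \eqref{eq:int}, continuity and convexity, as $s\downarrow0$,
\begin{align*}
F(t-s,h+sv)&\ge F(t,h+sv)-s\big(\Lambda^*(p)+C\sqrt\eta+o(1)\big)\\
&\ge F(t,h)+s\big(\Lambda(v)-C\sqrt\eta-o(1)\big).
\end{align*}
Use $((T-t)v_0+sv)/(T-t+s)$ as a candidate in $\Psi(t-s)$. Since $\Lambda$ is convex, we get $\Psi(t-s)\ge\Psi(t)-s(C\sqrt\eta+o(1))$. Hence $\Psi(T)\le\Psi(0)+C\sqrt\eta$.

Now let $\eta\to0$, and note that $T\Lambda(v)\ge\Lambda(Tv)$. Lemma~\ref{lem:init} and Proposition~\ref{prop:entropy} give
\[
F(T,0,0)\le\max_{0\le h\le T}\big\{\K(\rho_h)-\Lambda(h)\big\}\le0 .
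\]
The subsequence was arbitrary. So the planted tensor $\A_T$, given by \eqref{eq:model} with $t=T$ and $h=0$, has relative entropy $D_n=o(n^2)$ with respect to a $T$-noise.

The function $g(\cdot)=\max_Q\ip{\cdot,\Phi(Q)}$ is $\sqrt n$-Lipschitz. By (C) and the variational formula for relative entropy, $\E g(\A_T)\le\sqrt T\,\E g(\A)+\sqrt{2D_n}$. Evaluating at the planted basis, we get $\E g(\A_T)\ge T(\E\tr P+n\theta)=T\gamma n+o(n)$. Letting $T\to1$ gives $\liminf\E g(\A)/n\ge\gamma$. Since $\operatorname{Var}g(\A)\le1$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the tensor by $\sqrt n$, so that $\A$ is a $1$-noise. For $Q\in\On$ put $a_j=\A\bullet q_j^d$ and $r=\|a\|/\sqrt n$. Then $r^2$ is the quantity $f(Q)/n^2$ of the theorem. With high probability, $|a_j|\le\spn\A\le C$ for all $Q$.

If $r\ge\gamma/2$, then $\lambda=a/r$ has bounded entries, $\|\lambda\|^2=n$, and $\ip{\A,\Phi_\lambda(Q)}=nr$. By Proposition~\ref{prop:lower} and the Cauchy--Schwarz inequality, $\max_Qr\ge\gamma-o(1)$. Proposition~\ref{prop:upper}, applied at a maximizer with an arbitrary $b$, gives $\max_Qr\le\gamma_d+o(1)$. As $\gamma_d\le\gamma$, we conclude that $\gamma=\gamma_d$. So the infimum is attained and (i) holds.

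For $r\ge\gamma/2$, Proposition~\ref{prop:upper} with $b$ from Lemma~\ref{lem:b} gives
\[
\frac1n\sum_j(|\lambda_j|-1)^2\le\frac1n\sum_j(\lambda_j^2-1)^2\le C(\gamma-r)+o(1).
\]
Since $(|a_j|-\gamma)^2\le2r^2(|\lambda_j|-1)^2+2(\gamma-r)^2$ and $r\le\gamma+o(1)$, this proves (ii). For $r<\gamma/2$, (ii) is trivial.
\end{proof}

\section{Conclusions}
We found the asymptotic size and shape of the diagonal in the maximally diagonal form of a Gaussian symmetric tensor of any fixed order $d\ge3$. The constant $\gamma_d$ gives a benchmark for diagonalization algorithms on large random instances. Our proof does not provide an efficient way to find an optimal basis. It remains open which fraction of the optimum Jacobi-type algorithms reach, whether the limit is the same for non-Gaussian entries, and whether it changes when each mode may have its own orthogonal matrix, as for the generally maximally diagonal tensors of \cite{LUC19}.

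\appendix
\section{Remaining proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $0<\tau<1$, $s=1/\tau-1$ and $\mathsf y=\sqrt\tau\,\mathsf x+\sqrt{1-\tau}\,\mathsf z$. Write $m$, $J$, $H$ for the variance, $J(\rho_\tau)$ and $H(\rho_\tau)$. In this proof $\E$ denotes the trace, or a conditional expectation, in the free probability space.

\textbf{Step 1.} By \cite[\S3]{Voi5}, the conjugate variable of $\mathsf y$ is
\[
\E[\sqrt\tau(\mathsf x-b\sgn\mathsf x)+\sqrt{1-\tau}\,\mathsf z\mid\mathsf y]=\mathsf y-b\sqrt\tau\,\E[\sgn\mathsf x\mid\mathsf y].
\]
Let $u$ be the squared $L^2$ norm of $\E[\sgn\mathsf x\mid\mathsf y]$. The free de Bruijn identity \cite{Voi1} reads $dH/d\tau=(1-J)/\tau$. Hence
\begin{equation}\label{eq:u}
J+m-2=b^2\tau u,\qquad \frac{d}{d\tau}\K(\rho_\tau)=\frac{b^2u}2 .
\end{equation}
We claim that
\begin{equation}\label{eq:ulow}
u\ge1-\kappa s .
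\end{equation}
Put $\mathsf y'=\mathsf x+\sqrt s\,\mathsf z$ and
\[
g(\omega)=\int\frac{x\,d\mu}{x^2+\omega^2},\qquad \zeta(\omega)=\omega-s\int\frac{\omega\,d\mu}{x^2+\omega^2}\qquad(\omega>0).
\]
By subordination \cite{Biane}, $\E[(i\zeta-\mathsf y')^{-1}\mid\mathsf x]=(i\omega-\mathsf x)^{-1}$ whenever $\zeta=\zeta(\omega)>0$. On the half-line where it is positive, $\zeta(\omega)$ increases from $0$ to $\infty$. Since $\sgn y=\frac2\pi\int_0^\infty y(y^2+\zeta^2)^{-1}d\zeta$ and $g'<0$, an integration by parts gives
\begin{align*}
\E[\sgn\mathsf x\,\sgn\mathsf y]&=\frac2\pi\int_0^\infty(-g')\max(\zeta,0)\,d\omega\\
&\ge\frac2\pi\int_0^\infty(-g')\,\zeta\,d\omega=1-s\iint\frac{d\mu\,d\mu}{(x+y)^2}=1-\frac{\kappa s}2 .
\end{align*}
As $u\ge2\E[\sgn\mathsf x\,\sgn\mathsf y]-1$, this proves \eqref{eq:ulow}.

\textbf{Step 2.} We show that
\begin{equation}\label{eq:A}
H\ge\log m-\tfrac38(mJ-1).
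\end{equation}
Integrating \eqref{eq:EL} against $x^{2k+1}$ gives $m_{2k+2}-bm_{2k+1}=\sum_{i=0}^km_{2i}m_{2k-2i}$. Moments are log-convex, so $bm_{2k+1}\le(bm_1/m_2)m_{2k+2}=(1-1/m_2)m_{2k+2}$. Thus $m_{2k+2}\le m_2\sum_im_{2i}m_{2k-2i}$. By induction, the moments of $\rho$ are at most those of the semicircle law of variance $m_2$. The moments of $\mathsf y$ are polynomials with nonnegative coefficients in those of $\mathsf x$, so they are at most those of the semicircle law of variance $m$. Hence $\rho_\tau$ is supported in $[-2\sqrt m,2\sqrt m]$.

Rescale $\rho_\tau$ to variance one, and write its density as $\varsigma+\psi$, where $\varsigma$ is the standard semicircle density. The function $\psi\ge-\varsigma$ is supported in $[-2,2]$ and is orthogonal to polynomials of degree at most three. Let $c_k=\int T_k(x/2)\psi(x)\,dx$, where $T_k$ are the Chebyshev polynomials. On $[-2,2]$ the logarithmic potential of $\varsigma$ is quadratic, and $-\log|x-y|=\sum_{k\ge1}\frac2kT_k(x/2)T_k(y/2)$. Therefore
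\[
\frac{\log m-H}2=\sum_{k\ge4}\frac2kc_k^2\le\frac12\sum_kc_k^2=\frac{\pi^2}2\int\varsigma\psi^2 .
\]
Since $\varsigma^2$ is quadratic on $[-2,2]$, we also have
\[
mJ-1=\frac{4\pi^2}3\int(3\varsigma\psi^2+\psi^3)\ge\frac{8\pi^2}3\int\varsigma\psi^2 .
\]
This proves \eqref{eq:A}.

\textbf{Step 3.} We show that
\begin{equation}\label{eq:B}
H\ge\tfrac14-\tfrac12\log J+\tfrac12\log(b^2\tau).
\end{equation}
Let $\mu_\tau$ be the law of $|\mathsf y|$. Then $J(\mu_\tau)=4J$ and
\[
H=\tfrac12H(\mu_\tau)+\tfrac14+\iint\log(x+y)\,d\mu_\tau\,d\mu_\tau .
\]
By \eqref{eq:voi} and $x+y\ge2\sqrt{xy}$, we get $H\ge\frac14-\frac12\log J+\E\log|\mathsf y|$. The complex Burgers equation gives $\partial_s\E\log|i\varepsilon-\mathsf y'|=-\frac12\operatorname{Re}\big(\E(i\varepsilon-\mathsf y')^{-1}\big)^2$. This is nonnegative, because the law of $\mathsf y'$ is even. So $\E\log|\mathsf y'|\ge\E\log|\mathsf x|\ge-\log m_{-1}=\log b$, and \eqref{eq:B} follows.

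\textbf{Step 4.} The continuous function $\K(\rho_\tau)-\Lambda(\tau)$ vanishes at $0$ and $1$. Suppose that it has a positive maximum at $\tau$. By \eqref{eq:u}, $\tau=u^{d-1}$ there. Put
\[
r=b^2\tau,\qquad a=m-1=r(1+\kappa),\qquad w=\frac{ru}d,\qquad z=1-J=a-dw .
\]
Then $2\K(\rho_\tau)=a-H$ and $2\Lambda(\tau)=a-z-w$. To reach a contradiction, we show that $H\ge z+w$.

By \eqref{eq:ulow} and $b^2\kappa\le\frac12$, we have $r(1-u)\le\frac12(1-\tau)$. Together with $mJ\ge1$, this gives
\begin{equation}\label{eq:zw}
0\le z\le\min\Big\{\frac12,\frac a{1+a}\Big\},\qquad w\le\frac{u+u^2+\dots+u^{d-1}}{2d}.
\end{equation}
If $d=3$, then \eqref{eq:ulow} gives $u^2\le0.302(1+u)$. So $u\le0.721$ and $w\le0.21$. If $d\ge4$, it gives $3(1-\tau^{1/3})\le(d-1)(1-u)\le s/2$, and so $\tau^{1/3}\le0.72$. In this case $u/d\le0.18$, and therefore
\[
w\le0.18\,r,\qquad w\le\frac12\int_0^1\tau^x\,dx\le0.32 .
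\]
By \eqref{eq:A}, $H-z-w$ is at least
\begin{align*}
D&\eqdef\log(1+a)-\frac{3a}8+\frac{3a-5}8z-w\\
&=\log(1+a)-\Big(\frac38+\frac1d\Big)a+\frac38(a-a_*)z,\qquad\text{where }a_*=\frac53-\frac8{3d}.
\end{align*}
We distinguish five cases.

(a) Let $a\le a_*$. Using $z\le a/(1+a)$, we get $(1+a)D\ge(1+a)\log(1+a)-a-a^2/d$. This is nonnegative, because $(1+a)\log(1+a)-a\ge a^2/(2+2a/3)$ and $2+2a_*/3\le d$.

(b) Let $d=3$ and $a\ge a_*=7/9$. Substituting $z=a-3w$ and using $w\le0.21$, we get
\[
D\ge\log(1+a)-a+\tfrac38a^2-\tfrac{0.21}8(9a-7).
\]
The right side is convex for $a\ge7/9$. At $a=1$ its value exceeds $0.015$ and its slope is $0.01375$. Hence $D>0$.

(c) Let $d\ge4$ and $a_*\le a\le1.38$. Then $D\ge\log(1+a)-\frac58a\ge0$, by concavity and $\log2.38>0.867$.

(d) Let $d\ge4$, $a\ge1.38$ and $r\le1.6$. Then $a\le1.87$, and $\log(1+a)-\frac38a\ge0.349$ by concavity. Thus $D\ge0.349-0.054-0.288>0$.

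(e) Let $d\ge4$ and $r\ge1.6$. We have $z+\frac12\log(1-z)\le0.154$, so \eqref{eq:B} gives $H-z-w\ge0.25+0.235-0.154-0.32>0$.

In all cases $H\ge z+w$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
By orthogonal invariance, we may evaluate everything at $Q=I$. Put $\sB^0=\sB(\A^0)$, which is independent of $P$, and $\sH^0=\sP+\sigma^2\delta I-\sB^0$. In Frobenius norms, the linear map $\sB(\cdot)$ has norm at most $C$, and $P\mapsto\sP$ has norm at most $\sqrt n$. The operator $\sB(\A)$ is a compression of the block diagonal matrix with blocks $\sqrt d(d-1)\,\A\bullet e_j^{d-2}$. Write $\Omega\cdot\A$ for the derivative of $\A$ under an infinitesimal rotation $\Omega$. The $j$th block for $\Omega\cdot\A$ has Frobenius norm at most $C\spn\A(\sqrt n\|\Omega e_j\|+\|\Omega\|)$. Hence
\begin{equation}\label{eq:rot}
\spn{\sB(\A)}\le C\spn\A,\qquad\|\sB(\Omega\cdot\A)\|\le C\sqrt n\,\spn\A\|\Omega\| .
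\end{equation}

\textbf{Step 1.} We use the basis $E_{ij}=(e_ie_j^\T-e_je_i^\T)/\sqrt2$, indexed by the edges of the complete graph. Entries of $\sB^0$ between disjoint edges vanish. For distinct $i,j,k$, the entry
\[
\ip{E_{ij},\sB^0E_{kj}}=\tfrac12\sqrt d(d-1)\A^0_{j\cdots jik}
\]
has variance $\sigma^2/(4n)$. Thus $\sB^0$ is a sum of independent Gaussian matrices, one supported on each edge and one on each triangle, with entries of variance $O(1/n)$. Let $\mathscr L[\sZ]=\E\,\sB^0\sZ\sB^0$ for a deterministic $\sZ$. Summing along rows and columns, and using \eqref{eq:rot}, we get
\begin{equation}\label{eq:S}
\spn{\mathscr L[\sZ]}\le C\max_{e,e'}|\sZ_{ee'}|,\qquad\|\mathscr L[\sZ]\|\le C\|\sZ\| .
\end{equation}
For $d\ge4$, the three entries belonging to a triangle are independent. For $d=3$ they agree up to sign, and $\ip{E_{ij},\mathscr L[I]E_{kj}}=-\sigma^2/(4n)$. In spectral norm, we therefore have
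\[
\mathscr L[I]=\tfrac12\sigma^2(I-\mathsf N)+O(1/n),
\]
where $\mathsf N=0$ for $d\ge4$, and $\ip{\Omega,\mathsf N\Omega}=\|\Omega\mathbf 1\|^2/n$ for $d=3$. In both cases $0\preceq\mathsf N\preceq I$ and $\operatorname{rank}\mathsf N\le n$.

For $\operatorname{Re}w>-p_-/2$, let $\sZ_w=(\sP+wI)^{-1}$ and $\delta(w)=\iint(x+y+2w)^{-1}d\mu\,d\mu$. The mean of $\sZ_w$ is scalar, by invariance under signed permutations, and its entries are Lipschitz in $P$. By (C), all entries of $\sZ_w-2\delta(w)I$ tend to zero uniformly in probability, and locally uniformly in $w$. By \eqref{eq:S},
\begin{equation}\label{eq:SZ}
\spn{\mathscr L[\sZ_w]-\sigma^2\delta(w)(I-\mathsf N)}\to0 .
\end{equation}
In the rest of the proof we condition on a sequence of matrices $P$ satisfying \eqref{eq:SZ}, and $\E$ is the expectation over the noises.

\textbf{Step 2.} We use the following consequence of \cite[Thm~2.1 and Lemma~2.4]{BBvH}. Let $\sB^0$ be a centered Gaussian symmetric matrix of size at most $n^2$, with $\spn{\E(\sB^0)^2}\le C$, and suppose that the covariance matrix of its entries has spectral norm $O(1/n)$. Then, for deterministic symmetric $\mathsf M$ and $\sZ\succ0$, with high probability
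\[
\lambda_{\max}(\mathsf M+\sB^0)\le\lambda_{\max}(\mathsf M+\sZ^{-1}+\mathscr L[\sZ])+o(1).
\]
The assumptions hold by Step 1. Take $\mathsf M=-\sP-\sigma^2\delta I$ and $\sZ=\sZ_w$ with $w$ real. By \eqref{eq:SZ},
\[
-\lambda_{\min}(\sH^0)\le\zeta(w)+o(1),\qquad \zeta(w)\eqdef w+\sigma^2(\delta(w)-\delta).
\]
By \eqref{eq:ids}, $\zeta(0)=0$ and $\zeta'(0)=1-\sigma^2\kappa\ge0.396$. A small negative $w$ gives $\sH^0\succeq3\varepsilon_0I$ with high probability.

The operator $\sB(\A)$ involves only the entries $\A_{j\cdots jik}$ with $i,k\ne j$. For $\A-\A^0=t\,\iota_I(\Xi+\theta I)$, these vanish unless $d=3$ and $i=k$, in which case they equal $t\,\Xi_{ji}/\sqrt3$. By \eqref{eq:entries}, $\spn{\sH-\sH^0}\le C\max_{i\ne j}|\Xi_{ij}|\to0$. This proves the first assertion.

\textbf{Step 3.} Let $\mathscr G$ be the event $\varepsilon_0I\preceq\sH^0\preceq CI$, which has high probability. We claim that
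\begin{equation}\label{eq:res}
\|\E[(\sH^0)^{-1};\mathscr G]-\sP^{-1}\|=o(n).
\end{equation}
Put $\sR_w=(\sH^0+\zeta(w)I)^{-1}$. For $\operatorname{Re}w>0$ and large $\operatorname{Im}w$, Gaussian integration by parts gives
\[
\E\sR_w-\sZ_w=\sZ_w\,\E\big[(\mathscr L[\sR_w]-\sigma^2\delta(w)I)\,\sR_w\big].
\]
By (C) and \eqref{eq:S}, $\E\spn{\mathscr L[\sR_w-\E\sR_w]}\to0$. With \eqref{eq:S} and \eqref{eq:SZ}, we get
\[
\|\E\sR_w-\sZ_w\|\le C(\operatorname{Im}w)^{-2}\|\E\sR_w-\sZ_w\|+o(n).
\]
So $\|\E\sR_w-\sZ_w\|=o(n)$ for these $w$. For all $w$ with $\operatorname{Re}w\ge0$ we have $|\zeta(w)-w|\le\sigma^2\kappa|w|\le0.604|w|$, so $\zeta(w)$ stays away from $(-\infty,-\varepsilon_0]$. Hence $n^{-1}(\E[\sR_w;\mathscr G]-\sZ_w)$ is holomorphic and uniformly bounded in a neighbourhood of the closed right half-plane. Vitali's theorem, applied to its pairings with arbitrary unit vectors, shows that it tends to zero at $w=0$. This is \eqref{eq:res}.

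\textbf{Step 4.} Let $\varphi$ be a smooth function with compact support, equal to $\log$ near $[\varepsilon_0,C]$, and put $g(P,\A)=\tr\varphi(\sP+\sigma^2\delta I-\sB(\A))$. With high probability, $\log\det\sH$ equals $g(P,\W)$ near $X$. Since $Q$ and $P$ are locally $C$-Lipschitz in $X$, it suffices to bound the derivatives in $P$ and in $Q$ separately. We use that $\varphi'$ is Lipschitz in Frobenius norm, and that $\|\A-\A^0\|\le C\sqrt n$ with high probability.

The derivative of $g$ in the direction $\dot P$ is $\ip{\varphi'(\sH),\dot\sP}$. Replacing $\A$ by $\A^0$ changes the gradient by $O(n)$. Each of the $O(n^2)$ coordinates of $\nabla_Pg(P,\A^0)$ is $C\sqrt n$-Lipschitz in $\A^0$, and so has variance $O(1)$. By \eqref{eq:res}, the mean of this gradient is within $o(n^{3/2})$ of $\nabla_P\log\det\sP$. Thus the gradient of $\log\det(\sH\sP^{-1})$ in $P$ is $o(n^{3/2})$ in probability.

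The derivative of $g(P,\W)$ under an infinitesimal rotation $\Omega$ of $Q$ is, up to sign,
\[
D_\Omega(\A)=\ip{\nabla_{\A}g,\Omega\cdot\A}=-\ip{\varphi'(\sH),\sB(\Omega\cdot\A)}.
\]
The $n\times n^{d-1}$ unfolding of $\iota_IY$ has spectral norm at most $C\spn Y$. Hence $\|\Omega\cdot(\A-\A^0)\|\le C\|\Omega\|$ for all $\Omega$, with high probability. Together with \eqref{eq:rot}, this gives $|D_\Omega(\A)-D_\Omega(\A^0)|\le Cn\|\Omega\|$. By rotation invariance, $\E D_\Omega(\A^0)=0$. The Gaussian Poincar\'e inequality and \eqref{eq:rot} give
\[
\sum_{i<j}\E D_{E_{ij}}(\A^0)^2\le\frac Cn\sum_{i<j}\E\Big(n\spn{\A^0}^2+\|E_{ij}\cdot\nabla_\A g\|^2\Big)\le Cn^2 .
\]
Here we used that $\sum_{i<j}\|E_{ij}\cdot\mathcal T\|^2\le Cn\|\mathcal T\|^2$ for every tensor $\mathcal T$, and that $\|\nabla_\A g\|\le Cn$. So the gradient in $Q$ is $O(n)$ in probability. As $\sP$ does not depend on $Q$, the second assertion follows.
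\end{proof}

\begin{thebibliography}{99}
\bibitem{Comon} P. Comon, Independent component analysis, a new concept?, Signal Process. 36 (1994) 287--314.
\bibitem{Robeva} E. Robeva, Orthogonal decomposition of symmetric tensors, SIAM J. Matrix Anal. Appl. 37 (2016) 86--102.
\bibitem{LUC19} J. Li, K. Usevich, P. Comon, On approximate diagonalization of third order symmetric tensors by orthogonal transformations, Linear Algebra Appl. 576 (2019) 324--351.
\bibitem{LUC18} J. Li, K. Usevich, P. Comon, Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization, SIAM J. Matrix Anal. Appl. 39 (2018) 1--22.
\bibitem{ULC20} K. Usevich, J. Li, P. Comon, Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms, SIAM J. Optim. 30 (2020) 2998--3028.
\bibitem{MK} O. Mickelin, S. Karaman, Optimal orthogonal approximations to symmetric tensors cannot always be chosen symmetric, arXiv:1906.06407.
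\bibitem{Jin} D. Jin, Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, arXiv:2607.12431.
\bibitem{ABC} A. Auffinger, G. Ben Arous, J. \v Cern\'y, Random matrices and complexity of spin glasses, Comm. Pure Appl. Math. 66 (2013) 165--201.
\bibitem{Subag} E. Subag, The complexity of spherical $p$-spin models: a second moment approach, Ann. Probab. 45 (2017) 3385--3450.
\bibitem{DM} S. Dartois, B. McKenna, Injective norm of real and complex random tensors I: from spin glasses to geometric entanglement, arXiv:2404.03627.
\bibitem{HS} B. Huang, M. Sellke, A constructive proof of the spherical Parisi formula, arXiv:2311.15495.
\bibitem{KT} K. Kozhasov, J. Tonelli-Cueto, Probabilistic bounds on best rank-one approximation ratio, arXiv:2201.02191.
\bibitem{Ko} J. Ko, Free energy of multiple systems of spherical spin glasses with constrained overlaps, Electron. J. Probab. 25 (2020).
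\bibitem{Mourtada} J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.
\bibitem{Stojnic} M. Stojnic, Lifting/lowering Hopfield models ground state energies, arXiv:1306.3975.
\bibitem{KZ} F. Krzakala, L. Zdeborov\'a, Hiding quiet solutions in random constraint satisfaction problems, Phys. Rev. Lett. 102 (2009) 238701.
\bibitem{Montanari} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19 (2008) 385--403.
\bibitem{Mourrat} J.-C. Mourrat, Hamilton--Jacobi equations for mean-field disordered systems, Ann. H. Lebesgue 4 (2021) 453--484.
\bibitem{CMX} H.-B. Chen, J.-C. Mourrat, J. Xia, Statistical inference of finite-rank tensors, Ann. H. Lebesgue 5 (2022) 1161--1189.
\bibitem{CGPM} A. Cavagna, I. Giardina, G. Parisi, M. M\'ezard, On the formal equivalence of the TAP and thermodynamic methods in the SK model, J. Phys. A 36 (2003) 1175--1194.
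\bibitem{Ledoux} M. Ledoux, The Concentration of Measure Phenomenon, Amer. Math. Soc., 2001.
\bibitem{Voi1} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory I, Comm. Math. Phys. 155 (1993) 71--92.
\bibitem{Voi5} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory V, Invent. Math. 132 (1998) 189--227.
\bibitem{HP} F. Hiai, D. Petz, The Semicircle Law, Free Random Variables and Entropy, Amer. Math. Soc., 2000.
\bibitem{BG} G. Borot, A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, Comm. Math. Phys. 317 (2013) 447--483.
\bibitem{ST} E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, 1997.
\bibitem{Benaych} F. Benaych-Georges, Rectangular random matrices, related convolution, Probab. Theory Related Fields 144 (2009) 471--515.
\bibitem{Biane} P. Biane, Processes with free increments, Math. Z. 227 (1998) 143--174.
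\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023) 419--487.
\end{thebibliography}
\end{document}
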